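\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\gen}{\mathcal{E}_{gen}}
\newcommand{\nn}[1]{\left\|#1\right\|_{L^2}}

\title{On the Exact Threshold in $\beta_2$ for the Generalization of Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability bounds for Adam rely on a positive lower bound on its denominator, and they degenerate as the offset $\epsilon$ tends to zero. We determine the worst-case generalization error of multi-pass Adam on smooth non-convex losses, uniformly over all $\epsilon\ge0$ and all dimensions. The only assumption on the data is that each gradient coordinate is small with probability at most $q$ under the population. There is a phase transition exactly at $\beta_2=q^2$. Above it, the error after a fixed training time is $\Theta(1/n)$, as for SGD, and the time needed to overfit is $\Theta(\log n)$. At the threshold this time is $\Theta(\log\log n)$. Below it, Adam can overfit in constant time, however large the sample size $n$ is.
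\end{abstract}

\section{Introduction}

Adam~\cite{adam} divides each gradient coordinate by the square root of a moving average of its past squares, plus an offset $\epsilon$. The parameter $\beta_2$ sets the memory of this average. Nguyen, Pham, Reddi and P\'oczos~\cite{source} proposed that this one parameter governs the stability and generalization of the method. In their experiments, a larger $\beta_2$ gives a smaller generalization error. For Adam without momentum they proved a stability bound containing the factor $\exp((1-\beta_2)D_2T)$, where $T$ is the number of iterations and $D_2$ depends on the loss.

Two things are missing before the proposal can be considered proved. One is a lower bound, since an upper bound that worsens for small $\beta_2$ does not show that the algorithm worsens. The other is an upper bound that survives when $\epsilon$ is negligible, which is the regime Adam was designed for. The analysis in~\cite{source} assumes that all second-moment estimates stay above some $\lambda_1$, and its exponents contain $(\lambda_1+\epsilon)^{-3/2}$. If a gradient coordinate can vanish, then only $\lambda_1=0$ is valid, and the bound blows up as $\epsilon\to0$.

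We show that both questions are decided by the same quantity. During a run of $a$ vanishing gradients, the effective step size of a coordinate grows by the factor $\beta_2^{-a/2}$. If a gradient vanishes with probability $q$, such a run has probability $q^a$. So the mean amplification is finite exactly when $\beta_2>q^2$. Our main result is that this condition is necessary and sufficient for Adam to generalize at the rate of SGD.

\textbf{Our contributions.} First, for $\beta_2>q^2$ we prove an $O(1/n)$ generalization bound that does not depend on $\epsilon$. It allows momentum, non-convex losses and any number of passes, and it assumes nothing about the training set or the second-moment estimates. Second, we construct a problem in dimension $O(n)$ showing that the condition cannot be relaxed, even to equality. Finally, we obtain upper and lower bounds of matching order for the time to overfit in all three phases. In the table, $\tau$ is the training time in units of the equivalent SGD step size, and $\alpha=2\log q/\log\beta_2$.

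\begin{center}
\begin{tabular}{lll}
\toprule
 & worst-case error at fixed $\tau$, as $n\to\infty$ & time to overfit\\
\midrule
$\beta_2>q^2$ & $\Theta(1/n)$ & $\Theta(\log n)$\\
$\beta_2=q^2$ & vanishes, but is not $O(1/n)$ for large $\tau$ & $\Theta(\log\log n)$\\
$\beta_2<q^2$ & $\Theta(\tau^{2/(1-\alpha)})$ for $\tau\le1$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}

\textbf{Convergence.} Adam can diverge on convex problems~\cite{reddi}, and convergence is restored when $\beta_2$ exceeds a problem-dependent value~\cite{zhang}. Dereich and Jentzen~\cite{dj} write the update as a function of the whole gradient history and compare the iterates with the flow of its mean. We adopt this viewpoint. The use of small-ball probabilities to control negative moments of the second-moment estimate also comes from that line of work; see \cite[Section 8]{dj} and \cite[Section 2.3]{ddjw}. Kim~\cite{kim} conditions on the age of the last large gradient, as we do, to show that long memory can slow optimization. Kar~\cite{kar} studies the bias that rare gradients cause in the fixed points of adaptive methods. These works do not bound the generalization error.

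\textbf{Stability.} Uniform stability~\cite{be} was applied to SGD by Hardt, Recht and Singer~\cite{hrs}, and to Adam and its variants in~\cite{source,lashkari,home}. These bounds for adaptive methods need a lower bound on the denominator. For example, Huang, Zhang and Chen~\cite{home} obtain $O(\hat\rho^{-2T}/n)$ for a square-root-free Adam, where $\hat\rho$ is the smallest second-moment estimate plus $\epsilon$. They reach $O(1/n)$ by switching to momentum SGD whenever an estimate becomes small. Vary et al.~\cite{vary} analyze the on-average stability of multi-pass preconditioned SGD. To our knowledge, no $O(1/n)$ bound uniform in $\epsilon$ was known for unmodified Adam without an assumed lower bound on its second-moment estimates.

\textbf{Generalization.} Adaptive methods generalize worse than gradient descent in specific linear and neural models~\cite{wilson,zou}. Those separations do not locate a threshold in $\beta_2$. Fu and Zheng~\cite{fu} give information-theoretic bounds for methods with bounded updates, which cover Adam in fixed dimension. Our upper bound derives generalization from concentration around a deterministic trajectory, an idea used for gradient descent by Amir, Livni and Srebro~\cite{als}. Our assumption is a small-ball condition in the sense of Mendelson~\cite{mendelson}. Our lower bound lets the iterates record the sample and then move to a sample-dependent codeword. This device comes from non-smooth stochastic convex optimization~\cite{feldman,ssk}. Here the loss is smooth and the amplification is supplied by Adam itself.

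\section{Preliminaries}

\subsection{Generalization error}

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d.\ from a distribution $\P$, and let $f(x,z)$ be a loss on $\R^d$ that is integrable in $z$. The population and empirical risks are $F(x)=\E_zf(x,z)$ and $F_S(x)=\frac1n\sum_if(x,z_i)$. An algorithm with output $x_S$ has expected generalization error
\[
\gen=\E[F(x_S)-F_S(x_S)],
\]
where the expectation also covers the randomness of the algorithm. We write $\|\cdot\|$ for the Euclidean norm and $\nn{X}=(\E\|X\|^2)^{1/2}$.

\subsection{Algorithmic stability and concentration}

For $1$-Lipschitz losses, $|\gen|$ is at most the largest expected distance between the outputs on two samples that differ in one example~\cite{hrs}. A lower bound on $\gen$ is therefore also a proof of instability. For upper bounds we compare the output with a fixed point instead of a second output. The next lemma shows that this can still give the rate $1/n$.

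\begin{lemma}\label{lem:gap}
Let each $f(\cdot,z)$ be $1$-Lipschitz and $1$-smooth. Suppose that indices $i_1,\dots,i_T$ are drawn independently of $S$ and that $x_S$ is a function of $z_{i_1},\dots,z_{i_T}$. Put $\pi=\min\{1,T/n\}$. For every deterministic $y\in\R^d$,
\[
|\gen|\le\sqrt{\pi/n}\,\nn{x_S-y}+\pi\nn{x_S-y}^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:gap}.

\subsection{Adaptive optimization methods}

Fix $0\le\beta_1<\sqrt{\beta_2}<1$ and $\epsilon\ge0$. Adam starts from a deterministic $x_1$ with $m_0=v_0=0$. At step $t$ it draws an independent uniform index $i_t\in\{1,\dots,n\}$, computes $g_t=\nabla f(x_t,z_{i_t})$, and sets
\begin{gather*}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
u_t=\frac{m_t}{\sqrt{v_t+\epsilon}},\qquad x_{t+1}=x_t-\eta u_t .
\end{gather*}
Operations are coordinatewise, $0/0=0$, and the output is $x_{T+1}$. The case $\beta_1=0$ is RMSProp.

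For a finitely supported real sequence $g=(g^{0},g^{1},\dots)$, read as a history from the present backwards, define
\[
\mathsf m(g)=(1-\beta_1)\sum_{k\ge0}\beta_1^kg^{k},\qquad [g]^2=(1-\beta_2)\sum_{k\ge0}\beta_2^k(g^{k})^2,\qquad U(g)=\frac{\mathsf m(g)}{\sqrt{[g]^2+\epsilon}} .
\]
Then $u_{t,j}=U(g_{t,j},\dots,g_{1,j},0,\dots)$. We write $[g]_{t,j}$ for the norm of this history, so $[g]_{t,j}=\sqrt{v_{t,j}}$. We use the same notation for other vector sequences. Let
\[
K=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}\ge1 .
\]

\begin{lemma}\label{lem:map}
For every $\epsilon\ge0$ we have $|U(g)|\le K$. If $[\bar g]>0$, then $|U(g)-U(\bar g)|\le2K[g-\bar g]/[\bar g]$.
\end{lemma}

The proof is in Appendix~\ref{app:map}. The first bound is standard. What matters in the second is that only one of the two histories needs a large second moment.

\section{Stability of adaptive optimization methods uniformly in $\epsilon$}

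Fix $q\in(0,1)$ and put $p=1-q$. We make two assumptions.
\begin{enumerate}[label=(\arabic*),nosep]
\item For every $z$, the function $f(\cdot,z)$ is $\mu$-Lipschitz and has an $L$-Lipschitz gradient.
\item There is $\sigma>0$ such that $\P_z(|\partial_jf(x,z)|<\sigma)\le q$ for every $x$ and every coordinate $j$.
\end{enumerate}
Assumption (2) concerns the population only. Consider logistic regression with feature vector $a$, where each label has conditional probability at least $\gamma$. At any $x$, one of the two labels gives $|\partial_jf|\ge|a_j|/2$. So (2) holds with $p=\gamma\min_j\P(|a_j|\ge2\sigma)$, even if the training set is separable.

We measure step size and time by
\[
h=\eta L/\sigma,\qquad hT\le\tau .
\]
This is the clock of SGD with step size $\eta/\sigma$, for which the recursion of~\cite{hrs} gives $|\gen|\le2\mu^2(\ee^\tau-1)/(Ln)$. Replace $f$ by $L\mu^{-2}f(\mu x/L,z)$ and $(\eta,\sigma,\epsilon)$ by $(\eta L/\mu,\sigma/\mu,\epsilon/\mu^2)$. This preserves $h$ and multiplies $\gen$ by $L/\mu^2$, so from now on $\mu=L=1$. Since $pd\sigma^2\le\E\|\nabla f\|^2\le1$, we have
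\begin{equation}\label{eq:dim}
\sigma\sqrt d\le p^{-1/2}.
\end{equation}
The dimension enters our bounds only through the gradient scale $\sigma$ in the clock. Throughout, $c$ and $C$ are positive constants that depend only on $(\beta_1,\beta_2,q)$, and
\[
\rho=\sqrt{\beta_2},\qquad \alpha=\log q/\log\rho .
\]
Thus $\alpha>1$ exactly when $\beta_2>q^2$.

\begin{definition}
Let $\G_n(\tau)$ be the supremum of $|\gen|$ over all $d,\sigma,f,\P$ that satisfy (1) and (2), all $x_1$, all $\epsilon\ge0$, and all $\eta,T$ with $hT\le\tau$. The \emph{time to overfit} is $\tau_n=\inf\{\tau:\G_n(\tau)\ge q/1000\}$.
\end{definition}

\begin{theorem}[Phase transition]\label{thm:main}
Let $0\le\beta_1<\sqrt{\beta_2}<1$ and $q\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $\beta_2>q^2$, and let $\Lambda=\sqrt{1-q}\,/\,(1-q/\sqrt{\beta_2})$. For all $n$ and all $\tau>0$,
\[
\frac{c\tau}{n}\le\G_n(\tau)\le\frac Cn\exp\Big(\frac{107K\Lambda}{\sqrt q}\,\tau\Big).
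\]
For all large $n$,
\[
\frac{\sqrt q}{108K}\cdot\frac{\log n}{\Lambda}\le\tau_n\le\frac{4500}{q}\cdot\frac{\log n}{\Lambda}.
\]
\item Suppose $\beta_2=q^2$. Then $c\log\log n\le\tau_n\le C\log\log n$ for all large $n$, and $\G_n(\tau)\to0$ for each fixed $\tau$. However, for every $\gamma>0$ there is a fixed $\tau$ with $\G_n(\tau)\ge n^{-\gamma}$ for all large $n$.
\item Suppose $\beta_2<q^2$. Then $c\le\tau_n\le C$ for all large $n$, and for every $\tau\in(0,1]$,
\[
c\,\tau^{2/(1-\alpha)}\le\liminf_{n\to\infty}\G_n(\tau)\le\limsup_{n\to\infty}\G_n(\tau)\le C\,\tau^{2/(1-\alpha)} .
\]
\end{enumerate}
In particular, $\G_n(\tau)=O(1/n)$ for every $\tau$ if and only if $\beta_2>q^2$.
\end{theorem}

Appendix~\ref{app:main} derives this from Theorems~\ref{thm:upper} and~\ref{thm:lower} below. Both are stated in terms of the increasing function
\[
\psi(r)=\sqrt p\,\sum_{a\ge0}q^a\min\{1,r\rho^{-a}\},
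\]
which measures the mean response of the update to a gradient perturbation of size $r$. Splitting the sum at the first $a$ with $\rho^a\le r$ shows that, for $0<r\le1$,
\begin{equation}\label{eq:psi}
\psi(r)\asymp r\ \ (\alpha>1),\qquad \psi(r)\asymp r\log(\ee/r)\ \ (\alpha=1),\qquad \psi(r)\asymp r^\alpha\ \ (\alpha<1).
\end{equation}
Also $p^{-1/2}\min\{1,r\}\le\psi(r)\le p^{-1/2}$. If $\alpha>1$, then $\psi(r)\le\Lambda r$ and $\psi(r)/r\to\Lambda$ as $r\to0$.

For the upper bound we define a deterministic reference path. Let $y_1=x_1$ and
\[
\bar g_t=\nabla f(y_t,z_{i_t}),\qquad \bar u_{t,j}=U(\bar g_{t,j},\dots,\bar g_{1,j},0,\dots),\qquad y_{t+1}=y_t-\eta\,\E\bar u_t ,
\]
where the expectation is over both the sample and the indices. Because $y_t$ does not depend on $S$, Assumption (2) transfers to the training set at $y_t$ by Hoeffding's inequality. By Lemma~\ref{lem:map}, we never need it at $x_t$. The error $e_t=x_t-y_t$ satisfies
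\begin{equation}\label{eq:split}
e_{t+1}=-\eta\sum_{s\le t}(\bar u_s-\E\bar u_s)-\eta\sum_{s\le t}(u_s-\bar u_s).
\end{equation}
Put $\Delta_t=\max_{s\le t}\nn{e_s}$, $\delta=\sqrt{1/n+h}$ and $\bar\alpha=\min\{\alpha,1\}$. The next two lemmas bound the two sums, under (1) and (2) and for $t\le T$.

\begin{lemma}\label{lem:fluct}
$\nn{\eta\sum_{s\le t}(\bar u_s-\E\bar u_s)}\le C(1+\tau)\delta$.
\end{lemma}

\begin{lemma}\label{lem:feed}
$\nn{\eta\sum_{s\le t}(u_s-\bar u_s)}\le C(1+\tau)\delta^{\bar\alpha}+52Kq^{-1/2}\,h\sum_{s\le t}\psi(\Delta_s)$.
\end{lemma}

The proofs are in Appendix~\ref{app:upper}. Lemma~\ref{lem:feed} is the main step. Near the threshold, $1/\sqrt{v_{t,j}}$ has barely more than one moment, and it is correlated with the perturbation that it multiplies. The Cauchy--Schwarz inequality would require two moments, that is, $\beta_2>q$. We instead freeze the perturbation over a short window and average over that window before taking norms.

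\begin{theorem}\label{thm:upper}
Under (1) and (2), for every $\epsilon\ge0$ and $t\le T$, we have $\Delta_{t+1}\le2K\tau/\sqrt p$ and
\[
\Delta_{t+1}\le C(1+\tau)\delta^{\bar\alpha}+\frac{52K}{\sqrt q}\,h\sum_{s\le t}\psi(\Delta_s).
\]
\end{theorem}

\begin{proof}
The first bound follows from $\|e_{s+1}-e_s\|\le2K\eta\sqrt d$ and \eqref{eq:dim}. It implies the second if $\delta>1$. If $\delta\le1$, apply Lemmas~\ref{lem:fluct} and~\ref{lem:feed} to \eqref{eq:split}, and note that the resulting bound increases with $t$.
\end{proof}

\begin{remark}
The quantity $1/\Lambda$ increases with $\beta_2$ and vanishes linearly at the threshold. The two bounds on $\tau_n$ in part (a) differ by a factor $O(Kq^{-3/2})$. We have $K=1$ when $\beta_1=\beta_2$, and $K<7.3$ for the default values $(0.9,0.999)$. So for sparse gradients ($q\ge1/2$) and bounded $K$, the time to overfit has order $(\sqrt{\beta_2}-q)(1-q)^{-1/2}\log n$.
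\end{remark}

\begin{remark}
The upper bounds use the form of the update only through Lemma~\ref{lem:map}. They use the step sizes only as deterministic weights in $[0,\eta]$. They therefore hold for any deterministic schedule $0\le\eta_t\le\eta$, for time-dependent offsets, and for the denominator $\sqrt{v_t}+\epsilon$. This includes bias correction, with $\eta/(1-\beta_1)$ in place of $\eta$.
\end{remark}

\begin{remark}
Suppose the sample is split once into batches of size $B$, so that each batch is one example. A coordinate that vanishes on one example with probability $q_1$ vanishes on a whole batch with probability $q_1^B$. For $q=q_1^B$, the index $\alpha$ does not depend on $B$ if $\beta_2$ is replaced by $\beta_2^B$. This agrees with the scaling rule found empirically by Marek et al.~\cite{marek}.
\end{remark}

\section{Instability of adaptive optimization methods}

Theorem~\ref{thm:upper} says that deviations grow no faster than solutions of $\dot r=C\psi(r)$. We now show that a deviation of polynomially small size can grow at this speed, and that it can carry the identity of the whole sample. Define
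\[
\varphi(r)=\frac{q\sqrt p}{\sqrt{11}\,r}\;\psi\Big(\frac{r}{\sqrt{1-\beta_2q}}\Big).
\]
For $0<r\le1$ we have $\varphi(r)\ge c\,\psi(r)/r\ge c$.

\begin{theorem}\label{thm:lower}
For every $n\ge C$ there are a loss and a distribution in dimension $68n+2$ that satisfy (1) and (2) and have the following property. Let $x_1=0$, $0<h\le n^{-50}$, $0\le\epsilon\le\sigma^2$ and $r\in[n^{-8},1]$. Let $r_k=2^kr_0$ for $0\le k\le k_*$, where $r_0\in[n^{-8}/2,n^{-8})$ and $r_{k_*}=r$. Put $\bar r_k=\max\{r_k,\sqrt\epsilon/\sigma\}$. Then there is $T$ such that
\[
hT\le2n^{-1/4}+\sum_{k=0}^{k_*}\frac{64}{\varphi(\bar r_k)}\qquad\text{and}\qquad\gen\ge\frac{qr^2}{768}-\frac{ChT}{\sqrt n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $\epsilon=0$, the sum is comparable to $\int_{n^{-8}}^rds/\psi(s)$. The three phases are thus the Lipschitz, log-Lipschitz and H\"older cases of Osgood's classical uniqueness criterion for differential equations.

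\begin{remark}
Overfitting below the threshold does not need $\epsilon=0$. For $\alpha<1$, the sum is at most $Cr^{1-\alpha}+C(\sqrt\epsilon/\sigma)^{1-\alpha}\log n$. Constant time therefore suffices whenever $\epsilon/\sigma^2\le(\log n)^{-2/(1-\alpha)}$. The construction does use a small step size and polynomially many passes. We have not optimized the exponent $50$.
\end{remark}

\section{Conclusion}

The parameter $\beta_2$ does govern the generalization of Adam, as proposed in~\cite{source}. When $\epsilon$ is negligible, it does so by controlling how far the second-moment estimate decays between large gradients. The worst-case behavior changes exactly at $\beta_2=q^2$, whatever the momentum $\beta_1<\sqrt{\beta_2}$. These are worst-case results, and the hard instance is artificial. We leave open whether the factor $K$ can be removed from Theorem~\ref{thm:main}(a), and how closely neural networks follow the same transition.

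\appendix

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Condition on the indices and let $J=\{i_1,\dots,i_T\}$, so $|J|\le\pi n$. If $i\notin J$, then $z_i$ is independent of $x_S$ and $F(x_S)-f(x_S,z_i)$ has mean zero. If $i\in J$, smoothness gives
\[
F(x_S)-f(x_S,z_i)=F(y)-f(y,z_i)+\langle\nabla F(y)-\nabla f(y,z_i),x_S-y\rangle+R_i,\qquad|R_i|\le\|x_S-y\|^2 .
\]
The term $F(y)-f(y,z_i)$ has mean zero. The vectors $\nabla F(y)-\nabla f(y,z_i)$ are independent and centered, with second moment at most $1$. Their sum over $J$, divided by $n$, has $L^2$ norm at most $\sqrt{\pi/n}$. Sum over $i$, divide by $n$ and apply the Cauchy--Schwarz inequality. \qed

\section{Proof of Lemma~\ref{lem:map}}\label{app:map}

The Cauchy--Schwarz inequality gives $|\mathsf m(g)|\le K[g]$, so $|U|\le K$. Let $N_g=\sqrt{[g]^2+\epsilon}$. Then $N_{\bar g}\ge[\bar g]$ and $|N_g-N_{\bar g}|\le[g-\bar g]$. The claim follows from the identity
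\[
U(g)-U(\bar g)=\frac{\mathsf m(g-\bar g)}{N_{\bar g}}+U(g)\,\frac{N_{\bar g}-N_g}{N_{\bar g}} .
\]
The same proof applies to $N_g=[g]+\epsilon$. \qed

\section{Proofs of Lemmas~\ref{lem:fluct} and~\ref{lem:feed}}\label{app:upper}

Both sums have norm at most $2K\tau/\sqrt p$, so we may assume $\delta\le1/2$. Define
\[
\lambda=\min\{\rho,q\},\quad\vartheta=\max\{\rho^{1/2},q^{1/4}\},\quad N=\Big\lfloor\frac1{1-\beta_2}\Big\rfloor,\quad a_*=\Big\lceil\frac{\log\delta}{\log\lambda}\Big\rceil .
\]
Let $\ell$ be the least integer with $\ell\ge a_*+N$, $\ell\ge2/p$ and $\vartheta^\ell\le\delta$. Then $\ell\le C\log(1/\delta)\le C\log n$ and $q^{a_*}\le\delta^{\bar\alpha}$. Put $q'=q(1+1/\ell)$ and $p'=1-q'$. Then $p/2\le p'\le p$, and $q'^a\le\ee q^a$ for $a\le\ell$.

\textbf{Marks.} Let $\hat p_{s,j}$ be the fraction of the training examples with $|\partial_jf(y_s,z_i)|\ge\sigma$. Let $\omega_1,\omega_2,\dots$ be independent uniform variables on $[0,1]$, independent of everything else. Set
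\[
\xi_{s,j}=\begin{cases}\one\{|\bar g_{s,j}|\ge\sigma,\ \omega_s\le p'/\hat p_{s,j}\}&\text{if }\hat p_{s,j}\ge p',\\ \one\{\omega_s\le p'\}&\text{otherwise.}\end{cases}
\]
Let $\mathcal F_s$ be generated by $S$ and $(i_k,\omega_k)_{k\le s}$. Given $\mathcal F_{s-1}$, the mark $\xi_{s,j}$ is exactly Bernoulli$(p')$.

Let $B_{t,j}$ be the event that $\hat p_{s,j}<p'$ for some positive $s\in(t-\ell,t]$. It depends only on $S$. Outside $B_{t,j}$, a mark $\xi_{s,j}=1$ in this window implies $|\bar g_{s,j}|\ge\sigma$. Since $y_s$ is deterministic and $\ell\le C\log n$, Hoeffding's inequality gives
\begin{equation}\label{eq:bad}
\P(B_{t,j})\le\ell\exp(-2nq^2/\ell^2)\le C\vartheta^{2\ell}\le C\delta^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
Let $\bar u^{(k)}_s$ be the update computed from the last $k$ reference gradients only, with $\bar u^{(0)}_s=0$. We claim that
\begin{equation}\label{eq:trunc}
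\sigma\nn{\bar u_s-\bar u_s^{(k)}}\le C\vartheta^k\qquad(0\le k\le\ell).
\end{equation}
For $k=0$ this follows from \eqref{eq:dim}, and for $k\ge s$ the difference is zero. Let $1\le k<s$. Suppose that $B_{s,j}$ fails and that one of the last $\lceil k/2\rceil$ marks of coordinate $j$ equals $1$. Then $[\bar g]_{s,j}\ge c\sigma\rho^{k/2}$. The discarded history has norm $\rho^k[\bar g]_{s-k,j}$, so Lemma~\ref{lem:map} gives
\[
\sigma|\bar u_{s,j}-\bar u^{(k)}_{s,j}|\le C\rho^{k/2}[\bar g]_{s-k,j}.
\]
Here $\sum_j[\bar g]_{s-k,j}^2\le1$. The remaining event has probability at most $\ee q^{k/2}+C\vartheta^{2\ell}\le C\vartheta^{2k}$, and on it the difference is at most $2K$. Summing squares over $j$ and using \eqref{eq:dim} proves \eqref{eq:trunc}.

Now write $\bar u_s=\sum_{k=1}^\ell(\bar u^{(k)}_s-\bar u^{(k-1)}_s)+(\bar u_s-\bar u_s^{(\ell)})$. Apply Lemma~\ref{lem:var} of Appendix~\ref{app:support} for each $k$, and the triangle inequality for the last term. As $\eta=h\sigma$ and $ht\le\tau$, the total is at most
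\[
C\sum_{k\ge1}\vartheta^k\big(\sqrt{2kh\tau}+\tau\sqrt{k/n}\big)+C\tau\vartheta^\ell\le C(1+\tau)\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feed}]
Let $X_{t,j}=|u_{t,j}-\bar u_{t,j}|/(2K)\in[0,1]$. In Steps 1--3 we fix $t\ge\ell$, write $\E'=\E[\,\cdot\mid\mathcal F_{t-\ell}]$, and prove
\begin{equation}\label{eq:drift}
\sigma\nn{\E'X_t}\le Q_t:=13q^{-1/2}\psi(\Delta_t)+C\delta^{\bar\alpha}.
\end{equation}

\textbf{Step 1: freezing the error.} For $s\le t$ let $\tilde e_s=e_{\min\{s,t-\ell+1\}}$, which is $\mathcal F_{t-\ell}$-measurable. Write $g_s-\bar g_s=D_s+R_s$, where $D_s=\nabla f(y_s+\tilde e_s,z_{i_s})-\bar g_s$. Set $D_s=R_s=0$ for $s\le0$. Smoothness and \eqref{eq:dim} give
\begin{equation}\label{eq:DR}
\nn{D_s}\le\Delta_t,\qquad\|R_s\|\le\|e_s-\tilde e_s\|\le2K\ell\eta\sqrt d\le C\ell h .
\end{equation}
Put $w_k=(1-\beta_2)\beta_2^k$ and $V_j=\sum_{k<\ell}w_k\xi_{t-k,j}$. Let $A_j$ be the least $k<\ell$ with $\xi_{t-k,j}=1$, or $\ell$ if there is none. Outside $B_{t,j}$ we have $[\bar g]_{t,j}\ge\sigma\sqrt{V_j}$. By Lemma~\ref{lem:map},
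\begin{equation}\label{eq:four}
X_{t,j}\le\one_{B_{t,j}}+\one_{A_j\ge a_*}+\one_{A_j<a_*}\frac{[R]_{t,j}}{\sigma\sqrt{V_j}}+\one_{A_j<a_*}\min\Big\{1,\frac{[D]_{t,j}}{\sigma\sqrt{V_j}}\Big\}.
\end{equation}
Given $A_j=a<a_*$, we have $V_j\ge(1-\beta_2)\beta_2^{a+N-1}(1+W)$ with $W\sim\mathrm{Bin}(N-1,p')$. Use $\E[1/(1+W)]\le1/(Np')$, $N(1-\beta_2)\ge1/2$ and $\beta_2^{N-1}\ge1/\ee$. This gives
\begin{equation}\label{eq:neg}
\E'[V_j^{-1}\mid A_j=a]\le16\rho^{-2a}/p .
\end{equation}
Also $\E'\one_{A_j=a}=p'q'^a\le\ee pq^a$.

\textbf{Step 2: the first three terms of \eqref{eq:four}.} By \eqref{eq:dim} and \eqref{eq:bad}, the first two contribute at most $C\delta+Cq^{a_*}\le C\delta^{\bar\alpha}$ to $\sigma\nn{\E'X_t}$. Since $q/\lambda^2>1$, the bound \eqref{eq:neg} yields
\[
\E'[\one_{A_j<a_*}V_j^{-1}]\le C\sum_{a<a_*}(q/\lambda^2)^a\le C\delta^{\bar\alpha-2}.
\]
Apply the conditional Cauchy--Schwarz inequality, then \eqref{eq:DR} and $h\le\delta^2$. The third term contributes at most $C\delta^{\bar\alpha/2-1}\ell h\le C\ell\delta^{1+\bar\alpha/2}\le C\delta$.

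\textbf{Step 3: the last term of \eqref{eq:four}.} Let $\gamma_{k,j}=\E'D_{t-k,j}^2$ and $Z_j^2=\sum_{k\ge0}w_k\gamma_{k,j}$. Given $\mathcal F_{t-\ell}$, the pairs $(\xi_{s,j},D_{s,j})$ for $s\in(t-\ell,t]$ are independent, because each is a function of $(i_s,\omega_s)$. The older $D_{s,j}$ are $\mathcal F_{t-\ell}$-measurable. Let $\xi$ denote the marks of coordinate $j$ in the window. A mark equals $0$ with probability at least $q$, and equals $1$ with probability at least $p/2$. Hence
\[
\E'\big[[D]_{t,j}^2\mid\xi\big]\le\frac{Z_j^2}{q}+\frac2p\sum_{k<\ell}w_k\xi_{t-k,j}\gamma_{k,j}.
\]
Let $\tilde w_k=\E'[\one_{A_j<a_*}w_k\xi_{t-k,j}/V_j]$. These numbers are deterministic, do not depend on $j$, and sum to at most $1$. Put $\tilde Z_j^2=\sum_{k<\ell}\tilde w_k\gamma_{k,j}$. By \eqref{eq:DR}, both $\nn Z$ and $\|\tilde Z\|_{L^2}$ are at most $\Delta_t$.

The function $x\mapsto\min\{1,\sqrt x\}$ is concave and subadditive. Apply Jensen's inequality given $\xi$ and split the two summands. Apply it again to the first summand given $A_j$, using \eqref{eq:neg}, and to the second summand directly. The $\E'$-mean of the last term of \eqref{eq:four} is then at most
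\[
\sum_{a\ge0}\ee pq^a\min\Big\{1,\frac{4\rho^{-a}Z_j}{\sigma\sqrt{pq}}\Big\}+\min\Big\{1,\frac{\sqrt2\,\tilde Z_j}{\sigma\sqrt p}\Big\}.
\]
For a nonnegative random vector $Y$, \eqref{eq:dim} gives $\sigma\nn{\min\{1,Y/\sigma\}}\le\min\{p^{-1/2},\nn Y\}$. By the triangle inequality, the contribution to $\sigma\nn{\E'X_t}$ is at most
\[
4\ee q^{-1/2}\psi(\Delta_t)+\sqrt{2/p}\,\min\{1,\Delta_t\}\le13q^{-1/2}\psi(\Delta_t).
\]
This proves \eqref{eq:drift}.

\textbf{Step 4: summing over time.} For $s\ge\ell$ let $X_s^\circ=X_s-\E[X_s\mid\mathcal F_{s-\ell}]$. These vectors are orthogonal at lags of at least $\ell$. Since $0\le X_{s,j}\le1$, the bound \eqref{eq:drift} gives
\[
\nn{X_s^\circ}^2\le\sum_j\E X_{s,j}\le\sqrt d\,Q_s/\sigma .
\]
With all sums over $\ell\le s\le t$, it follows that
\[
\nn{\eta\sum X_s^\circ}\le\Big(\frac{2\ell h}{\sqrt p}\cdot h\sum Q_s\Big)^{1/2}\le C\ell h+h\sum Q_s .
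\]
The conditional means contribute another $h\sum Q_s$, and the steps $s<\ell$ contribute $C\ell h$. Therefore $\nn{\eta\sum_{s\le t}(u_s-\bar u_s)}\le4Kh\sum Q_s+C\ell h$. Finally, $\ell h\le C\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Auxiliary notation in this section is independent of Appendix~\ref{app:upper}, and $n$ is large.

\textbf{The instance.} Let $\nu=(32n)^{-1/2}$, $\sigma=\nu/8$ and $\kappa=n^{-8}$. Take the sets $J_j\subset\{1,\dots,2n\}$, the unit codewords $b_A\in\{\pm\nu\}^{32n}$ and the cones $\mathcal C_i$ from Lemma~\ref{lem:code}. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $H(s)=s^2/2$ for $0\le s\le1$ and $H(s)=s-1/2$ for $s>1$.

We use a clock $\theta\in\R$, a record $a\in\R^{2n}$ and a code vector $w\in\R^{32n}$. Put $b_j(a)=\nu\prod_{i\in J_j}(1-2\chi(n^3a_i))$ and
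\[
\Phi_i(\theta,a,w)=-\nu\theta-\nu a_i-\kappa\,\chi(n\theta)\sum_jb_j(a)\tanh w_j-H(\|w\|)+H(\operatorname{dist}(w,\mathcal C_i)).
\]
The third term plants a small multiple of a codeword in $w$, and the fourth amplifies it. The last term, the \emph{readout}, tests whether the codeword belongs to a set containing $i$.

The first and second partial derivatives of the third term are $O(\kappa n^{6.5})$. Its gradient and Hessian therefore have norm $O(\kappa n^{7.5})=o(1)$. Up to sign, the last two terms are Moreau envelopes of distances to closed convex sets, so each is $1$-Lipschitz and $1$-smooth. Hence $\Phi_i$ is $3$-Lipschitz and $3$-smooth.

Let $z=0$ with probability $p$, and $z=i$ with probability $q/(2n)$ for $1\le i\le2n$. For $x=(x^+,x^-)\in(\R^{34n+1})^2$, define
\[
f(x,0)=\sigma\sum_jx_j,\qquad f(x,i)=\tfrac14\Phi_i\big((x^+-x^-)/2\big).
\]
Assumption (1) holds with $\mu=L=1$. Assumption (2) holds because of the example $z=0$.

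Write $(\theta_t,a_t,w_t)=(x_t^+-x_t^-)/2$ and $\xi_t=\one\{z_{i_t}=0\}$. The gradients in $x^+$ and $x^-$ are equal when $\xi_t=1$ and opposite when $\xi_t=0$, so both blocks have the same second-moment estimates. Consider one coordinate of $(\theta,a,w)$. Let $G_s$ be minus the corresponding partial derivative of $\Phi_{z_{i_s}}$ at step $s$, with $G_s=0$ if $\xi_s=1$. At step $t$, this coordinate increases by
\begin{equation}\label{eq:reduced}
\eta\,\frac{(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}G_s}{\big((1-\beta_2)\sum_{s\le t}\beta_2^{t-s}(\xi_s\nu^2+G_s^2)+64\epsilon\big)^{1/2}} .
\end{equation}
Recall that $64\epsilon\le\nu^2$. If all $G_s\ge0$, the coordinate is nondecreasing. If all $G_s\in[0,2\nu]$, it gains at least $\eta(1-\beta_1)/3$ at each step with $G_t\ge\nu$.

\textbf{Step 1: recording the sample.} Let $A$ be the set of nonzero values in $S$, and let $T_0=\lfloor1/(nK\eta)\rfloor$. During the first $T_0$ steps $\theta_t\le1/n$, so the third term of $\Phi_i$ has zero gradient and $w$ stays at $0$. In this period the clock has $G_s=\nu(1-\xi_s)$, and $a_i$ has $G_s=\nu\one\{z_{i_s}=i\}$.

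Let $\mathcal E$ be the event that each $i\in A$ is drawn at least $T_0/(2n)$ times in these steps. Chernoff's bound gives $\P(\mathcal E^c\mid S)\le n\ee^{-T_0/(8n)}\le1/n$. On $\mathcal E$, each $a_i$ with $i\in A$ has then reached $cn^{-2}\ge2n^{-3}$. We claim that on $\mathcal E$, for all $t>T_0$,
\begin{equation}\label{eq:inv}
a_{t,i}\ge2n^{-3}\ \ (i\in A),\qquad a_{t,i}=0\ \ (i\notin A),\qquad w_t=s_tb_A\ \text{ with }s_t\ge0 .
\end{equation}
At such a point $b(a_t)=b_A$, and all derivatives of $b$ vanish. For $i\in A$ we have $w_t\in\mathcal C_i$, so the readout and its gradient vanish too. Consequently $-\partial_\theta\Phi_i\in[\nu,2\nu]$, $-\partial_{a_l}\Phi_i=\nu\one\{l=i\}$, and
\[
-\nabla_w\Phi_i=\zeta_tb_A,\qquad\zeta_t=\min\{s_t,1\}+\kappa\,\chi(n\theta_t)\operatorname{sech}^2(\nu s_t)\ge0 .
\]
All coordinates of $w$ have the same denominator in \eqref{eq:reduced}. So \eqref{eq:inv} is preserved, and it follows by induction. With $s_t=\zeta_t=0$ for $t\le T_0$, we obtain
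\begin{equation}\label{eq:scalar}
s_{t+1}-s_t=\frac h8\cdot\frac{(1-\beta_1)\sum_{l\le t}\beta_1^{t-l}(1-\xi_l)\zeta_l}{\big((1-\beta_2)\sum_{l\le t}\beta_2^{t-l}(\xi_l+(1-\xi_l)\zeta_l^2)+\epsilon/\sigma^2\big)^{1/2}}\ge0 .
\end{equation}

\textbf{Step 2: a stationary comparison process.} Let $\hat p$ be the fraction of zeros in $S$. Condition on a sample with $\hat p\le p$; this event has probability $1/2+o(1)$. The $\xi_t$ are then i.i.d.\ Bernoulli$(\hat p)$. Couple them with i.i.d.\ Bernoulli$(p)$ variables $(\xi_t^*)_{t\in\mathbb Z}$ so that $\xi_t\le\xi_t^*$ for $t\ge1$. Define
\[
M_t=(1-\beta_1)\sum_{l\ge0}\beta_1^l(1-\xi^*_{t-l}),\qquad V_t=(1-\beta_2)\sum_{l\ge0}\beta_2^l\xi^*_{t-l},\qquad Y_t(u)=\frac{M_t}{\sqrt{V_t+10u^2}} .
\]
Both $M_t$ and $(V_t+10u^2)^{-1/2}$ are nonincreasing functions of the independent variables $\xi^*$. By Harris's inequality~\cite{blm}, they are nonnegatively correlated, and $\E M_t=q$. The most recent $1$ has age $l$ with probability $pq^l$. Given this age, $V_t$ has mean $\rho^{2l}(1-\beta_2q)$. Jensen's inequality gives
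\begin{equation}\label{eq:EY}
\E Y_t(u)\ge q\sum_{l\ge0}\frac{pq^l}{\sqrt{\rho^{2l}(1-\beta_2q)+10u^2}}\ge\varphi(u).
\end{equation}

Let $T_1=\lceil n^{-1/4}/h\rceil\ge T_0$. After step $T_1$, place consecutive intervals $I_0,\dots,I_{k_*}$ of lengths $\lceil64/(h\varphi(\bar r_k))\rceil$. Let $T$ be the last step of $I_{k_*}$. Then $hT$ satisfies the stated bound, and $h|I_k|\le C$.

As a function of $(M_t,V_t)$, $Y_t(\bar r_k)$ is $Cn^{24}$-Lipschitz. Changing one variable $\xi_l^*$ therefore changes $\sum_{t\in I_k}Y_t(\bar r_k)$ by at most some $c_l$, where $\max_lc_l\le Cn^{24}$ and $\sum_lc_l\le Cn^{24}|I_k|$. By the Efron--Stein inequality~\cite{blm}, the variance of $h\sum_{t\in I_k}Y_t(\bar r_k)$ is at most $h^2\sum_lc_l^2\le Chn^{48}\le Cn^{-2}$. Its mean is at least $64$ by \eqref{eq:EY}. Chebyshev's inequality and a union bound show that, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
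h\sum_{t\in I_k}Y_t(\bar r_k)\ge32\quad\text{for all }k\le k_*,\qquad\sum_{t=1}^{T_1}(1-\xi_t^*)\ge qT_1/2 .
\end{equation}

\textbf{Step 3: amplification.} Suppose that $\mathcal E$ and \eqref{eq:good} hold. For $t>T_1$ we have $\theta_t\ge c\eta T_1\ge cn^{-3/4}\ge2/n$, so $\chi(n\theta_t)=1$. We show by induction that $s\ge r_k$ after the last step of $I_k$.

Suppose not. Since $s_t$ is nondecreasing, $\zeta_t\le r_k+\kappa\le3r_k$ at all times up to the end of $I_k$. Also $\zeta_t\ge r_k/2$ on $I_k$. For $k\ge1$ this is the induction hypothesis, and for $k=0$ it follows from $\zeta_t\ge\kappa/2$. Let $t_k$ be the first step of $I_k$. For $t\in I_k$, equation \eqref{eq:scalar} gives
\[
s_{t+1}-s_t\ge\frac{hr_k}{16}\cdot\frac{M_t-\beta_1^{t-t_k+1}}{\sqrt{V_t+10\bar r_k^2}} .
\]
The total increase over $I_k$ is at least $\frac{r_k}{16}(32-Chn^8)\ge r_k$, a contradiction. Hence, with unconditional probability at least $1/3$, the event $\mathcal E$ holds and $s_{T+1}\ge r$.

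\textbf{Step 4: the generalization error.} We always have $\|x_{T+1}\|\le K\eta T\sqrt d\le KhT$. So $f(x_{T+1},0)$ and the part of $f(x_{T+1},i)$ that does not depend on $i$ are bounded by $ChT$. They contribute at most $ChT\,\E|\hat p-p|\le ChT/\sqrt n$ to $\gen$ in absolute value. The term $\nu a_i/4$ is bounded by $\nu K\eta T\le ChT/n$.

The readout lies in $[0,ChT]$, so the event $\mathcal E^c$ costs at most $ChT/n$. On $\mathcal E$, the readout is zero on every training example. The values $i\notin A$ have population probability at least $q/2$. If also $s_{T+1}\ge r$, Lemma~\ref{lem:code} shows that the readout contributes at least $\frac q2\cdot\frac14H(r/4)=qr^2/256$ to $F(x_{T+1})$. Multiplying by $1/3$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Upper bounds on $\G_n$.} Let $R$ solve $\dot R=52Kq^{-1/2}\psi(R)$ with $R(0)=C(1+\tau)\delta^{\bar\alpha}$. Since $\psi$ and $R$ are nondecreasing, Theorem~\ref{thm:upper} and induction give $\Delta_{t+1}\le R(ht)$. We apply Lemma~\ref{lem:gap} with $y=y_{T+1}$.

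If $\alpha>1$, then $R(\tau)\le C(1+\tau)\delta\exp(52K\Lambda\tau/\sqrt q)$. Moreover $\pi\delta^2\le1/n+hT/n\le(1+\tau)/n$. Therefore
\[
|\gen|\le\frac{C(1+\tau)^3}{n}\exp\Big(\frac{104K\Lambda}{\sqrt q}\tau\Big).
\]
As $K,\Lambda\ge1$, this gives the upper bound on $\G_n$ in (a), and hence the lower bound on $\tau_n$.

Let $\alpha\le1$. If $h\ge n^{-1/2}$, then $\pi\le\tau/\sqrt n$, and the bound $\Delta_{T+1}\le C\tau$ gives $|\gen|\le C(1+\tau)^3/\sqrt n$. Otherwise $\delta\le2n^{-1/4}$ and $|\gen|\le R(\tau)/\sqrt n+R(\tau)^2$. We now use \eqref{eq:psi}.
\begin{itemize}[nosep]
\item For $\alpha=1$, we have $\log(\ee/R(s))\ge\ee^{-Cs}\log(\ee/R(0))$ as long as $R\le1$. So $R(\tau)\to0$ uniformly for $\tau\le c\log\log n$, and $\G_n(c\log\log n)\to0$.
\item For $\alpha<1$, we have $R(\tau)^{1-\alpha}\le R(0)^{1-\alpha}+C\tau$. So $\limsup_n\G_n(\tau)\le C\tau^{2/(1-\alpha)}$, and $\tau_n\ge c$ for large $n$.
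\end{itemize}

\textbf{Lower bounds on $\G_n$.} Take $d=\sigma=T=1$, $x_1=0$, $\epsilon=0$, $\eta=\tau$ and $f(x,z)=zx$, with $z$ uniform on $\{\pm1\}$. Then $\gen=\tau(1-\beta_1)/(n\sqrt{1-\beta_2})$, which gives the bound $c\tau/n$.

For the rest, apply Theorem~\ref{thm:lower} with $\epsilon=0$. There are at most $8\log_2n+2$ levels, so $hT\le C\log n$. With $r=1$ we get $\gen\ge q/1000$ for large $n$. It remains to bound $\sum_k64/\varphi(r_k)$.
\begin{itemize}[nosep]
\item For $\alpha>1$, we have $1-\beta_2q\le1-q^3\le3p$, so $\lim_{u\to0}\varphi(u)\ge q\Lambda/\sqrt{33}>q\Lambda/6$. The sum is at most $3072\log_2n/(q\Lambda)+C$. Hence $\tau_n\le4500\log n/(q\Lambda)$ for large $n$.
\item For $\alpha=1$, we have $1/\varphi(u)\le C/\log(\ee/u)$. With $r=1$ the sum is harmonic, so $\tau_n\le C\log\log n$. For the last claim of (b) we may assume $\gamma\le1/2$. With $r=n^{-\gamma/3}$ the sum is at most $C/\gamma$, and $\gen\ge n^{-\gamma}$ for large $n$.
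\item For $\alpha<1$, we have $1/\varphi(u)\le Cu^{1-\alpha}$, so the sum is at most $Cr^{1-\alpha}$. Taking $r=1$ gives $\tau_n\le C$. Taking $r=c\tau^{1/(1-\alpha)}$ gives $hT\le\tau$ for large $n$, and $\liminf_n\G_n(\tau)\ge c\tau^{2/(1-\alpha)}$. \qed
\end{itemize}

\section{Supportive lemmas}\label{app:support}

The first lemma is a form of Hoeffding's variance bound for $U$-statistics~\cite{hoeffding}.

\begin{lemma}\label{lem:var}
For $s\le t$, let $\phi_s$ be a bounded $\R^d$-valued function of the examples drawn at the steps in $(s-k,s]$. Then
\[
\nn{\sum_{s\le t}(\phi_s-\E\phi_s)}\le\big(\sqrt{2kt}+t\sqrt{k/n}\big)\max_s\nn{\phi_s}.
\]
\end{lemma}

\begin{proof}
The vectors $\phi_s-\E[\phi_s\mid S]$ are orthogonal at lags of at least $k$, which gives the first term. For the second, let $\Psi=\E[\phi_s\mid S]-\E\phi_s$. Its Hoeffding decomposition is an orthogonal sum $\Psi=\sum_{J\ne\emptyset}\Psi_J$, where $\Psi_J$ depends only on $(z_i)_{i\in J}$ and has mean zero in each of these variables.

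Let $I$ be the set of indices drawn in $(s-k,s]$. Let $\mathcal H$ be generated by these draws and $(z_i)_{i\in I}$. Then $\E[\Psi\mid\mathcal H]=\sum_{J\subset I}\Psi_J$, and its squared $L^2$ norm is $\sum_J\P(J\subset I)\nn{\Psi_J}^2\le\frac kn\nn\Psi^2$. Since $\phi_s$ is $\mathcal H$-measurable,
\[
\nn\Psi^2=\E\langle\Psi,\phi_s\rangle\le\sqrt{k/n}\,\nn\Psi\nn{\phi_s}.
\]
Thus $\nn\Psi\le\sqrt{k/n}\,\nn{\phi_s}$, and we sum over $s$.
\end{proof}

\begin{lemma}\label{lem:code}
Let $\nu=(32n)^{-1/2}$. There are sets $J_1,\dots,J_{32n}\subset\{1,\dots,2n\}$ with the following property. For $A\subset\{1,\dots,2n\}$, let $b_A$ have coordinates $\nu(-1)^{|A\cap J_j|}$. Let $\mathcal C_i$ be the convex cone generated by $\{b_{A'}:i\in A'\}$. Then $\operatorname{dist}(sb_A,\mathcal C_i)\ge s/4$ whenever $i\notin A$ and $s\ge0$.
\end{lemma}

\begin{proof}
Choose the first $16n$ sets independently and uniformly, and let the others be empty. Fix a nonempty set $D$. By Hoeffding's inequality, the probability that fewer than $4n$ of the numbers $|D\cap J_j|$ are odd is at most $\ee^{-2n}$. Since $2^{2n}\ee^{-2n}<1$, some choice avoids this for every $D$. For that choice, $\langle b_A,b_{A'}\rangle\le3/4$ whenever $A\ne A'$.

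Let $o$ equal $0$ on the first $16n$ coordinates and $\nu$ on the others, so $\langle o,b_{A'}\rangle=1/2$ for all $A'$. The vector $b_A-\frac32o$ has norm at most $1$. Its inner product with $b_A$ is $1/4$, and its inner product with every other codeword is at most $0$. If $i\notin A$, it therefore has nonpositive inner product with all of $\mathcal C_i$, which proves the claim.
\end{proof}

\end{document}
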